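# Pruning by totally tight cuts: lower bounds for branch-and-bound on every formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A totally tight Chvátal–Gomory cut can remove an entire node of a branch-and-bound tree, and such a cut can be detected in polynomial time. We ask whether this test, combined with a well-chosen formulation, can keep the tree small. Take any mixed-integer linear formulation of the travelling salesman problem on $N$ cities, with arbitrary auxiliary variables, together with a list of branching disjunctions (for example, all of its 0–1 variables). Both are fixed before the costs are known, and their total encoding length is $s$. We prove, without complexity assumptions, that for some 0–1 cost vector every tree has at least $2^{N^{\varepsilon}/\log s-1}$ leaves, where $\varepsilon>0$ is a constant and $N$ is large. This holds even if totally tight cuts of any modulus are used to prune nodes; the cuts are not added to the relaxations. The same bound holds for the stable set problem on suitable graphs. We also give a problem that one totally tight cut always settles, but for which ordinary branch-and-bound obeys such a bound on every formulation.

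*Keywords:* Integer programming; Branch-and-bound; Chvátal–Gomory cuts; Extended formulations; Lower bounds

## 1. Introduction

Our subject is the strength of *totally tight Chvátal–Gomory cuts*. Let $P:=\{x\in\mathbb R^r: Ax\le b\}$ be a rational polyhedron. Each $\lambda\ge0$ with $\lambda^TA$ integral and $\lambda^Tb$ fractional gives a Chvátal–Gomory cut

$$(\lambda^TA)x\le\lfloor\lambda^Tb\rfloor .$$

The cut is *totally tight* (TT) at $x^*\in P$ if $\lambda$ uses only rows that $x^*$ satisfies with equality [5]. General Chvátal–Gomory separation is $\mathcal{NP}$-hard [12], but Letchford [20] showed that TT cuts can be found in polynomial time. He also observed that one exists exactly when the affine hull of the smallest face containing $x^*$ misses $\mathbb Z^r$.

Taking $x^*$ in the relative interior of $P$ gives an efficient test for integer infeasibility, which detects divisibility obstructions for all moduli at once. Essentially the same test appears in constraint satisfaction as the BLP+AIP algorithm [4]. Its outcome depends on the formulation, as does the size of a branch-and-bound tree [1]. This suggests the following problem.

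**The reformulation problem:** Given a combinatorial optimization problem, find a small formulation on which branch-and-bound, aided by the TT test, has a small tree for every objective function, or prove that there is none.

Exponential lower bounds on trees are known for particular formulations [10,11,18], as are lower bounds for particular hierarchies built on the TT test [8,21]. They leave open what a better formulation might achieve. Arbitrary formulations have been studied since the work of Yannakakis [28]. No small linear program describes the travelling salesman polytope [13], small linear programs approximate certain problems badly [7,19] (see also [29]), and small mixed-integer formulations need many integer variables [6]. None of these statements concerns a tree that is chosen after the objective function is known.

Two difficulties arise already at the root. First, a relaxation proves a graph non-Hamiltonian as soon as it forces any positive weight, however small, onto the missing edges. A lower bound must therefore produce a point of weight exactly zero. Bounds of this kind were asked for in [17,23], with size measured by the number of inequalities. Second, the modulus of a TT cut can change from one instance to the next. Lower bounds for linear algebra over a fixed field [24,27] therefore do not suffice.

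We give a negative answer to the reformulation problem for the travelling salesman and stable set problems. Here size means encoding length, the branching disjunctions come from a list supplied with the formulation, and TT cuts are used for pruning. As far as we know, the result is new even without TT cuts. We also show that, in this model, reformulation and branching cannot imitate a single TT cut. Section 2 states the results, and Sections 3–5 prove them. Logarithms are to base 2.

## 2. Pruning with TT cuts

**Definition.** A *formulation* of $S\subseteq\{0,1\}^q$ consists of:

- a rational system $Ax\le b$ in $r\ge q$ variables, some of them declared integer, whose mixed-integer solutions project onto $S$ in the first $q$ coordinates;
- a list of disjunctions $\pi^Tx\le\pi_0\ \vee\ \pi^Tx\ge\pi_0+1$, where $(\pi,\pi_0)$ is integral and $\pi$ vanishes on the continuous variables.

Its *size* $s\ge4$ is the total encoding length of these data.

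The list can contain the usual disjunction for each 0–1 variable. Since $s$ need not be polynomial, there is also room for large families of further disjunctions and valid inequalities.

**Definition.** Suppose that no point of $S$ satisfies $c^Tx\le\theta$. A *refutation* of this inequality is a finite binary tree of polyhedra with the following properties:

- the root is $\{x:Ax\le b,\ c^Tx\le\theta\}$;
- the children of a node are obtained by adding the two sides of a listed disjunction;
- the affine hull of each leaf contains no mixed-integer point.

It is an *LP refutation* if every leaf is empty.

In the pure integer case, by [20], the last condition says that each leaf is empty or is removed entirely by a TT cut. A branch-and-bound run that minimizes an integral objective $c^Tx$ yields a refutation for every integer $\theta$ below the optimum. This is so whatever rules it uses to select nodes, listed disjunctions and incumbents.

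We measure trees by their Horton–Strahler *order*. A leaf has order 0. If the children of a node have orders $i$ and $j$, the node has order $\max\{i,j\}$ when $i\ne j$, and $i+1$ when $i=j$. A tree of order $t$ has at least $2^t$ leaves. Probing, that is, branching where one child is pruned at once, raises the order by at most one however often it is done.

**Theorem 1.** *There is an $\varepsilon>0$ such that the following hold for all large $N$.*

(i) *For every formulation of size $s$ of the Hamiltonian cycles of $K_N$, there is a non-Hamiltonian graph $G$ on the same vertices such that the order $t$ of every refutation of $\sum_{e\notin G}x_e\le0$ satisfies*

$$(t+1)\log s\ \ge\ N^{\varepsilon}.\tag{1}$$

(ii) *There is a graph $H$ on $N$ vertices with the following property. For every formulation of size $s$ of its stable sets, there are a vertex set $W$ and an integer $M$, larger than the stability number of $H[W]$, such that every refutation of $\sum_{v\in W}x_v\ge M$ satisfies (1).*

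Thus either the formulation or the tree has size at least $2^{N^{\varepsilon/2}-1}$.

For the second result, consider all equations $y_i+y_j+y_k\equiv b\pmod 2$ in three distinct variables out of $N$. For $y\in\{0,1\}^N$, let $v_E(y)$ be 1 if $y$ violates the equation $E$, and 0 otherwise. Let $S_N$ be the set of all vectors $(v_E(y))_E$. A set $\mathcal E$ of equations is inconsistent exactly when no point of $S_N$ satisfies

$$\sum_{E\in\mathcal E}v_E\le0.\tag{2}$$

**Theorem 2.** (i) *The set $S_N$ has a pure integer formulation of polynomial size in which, for every inconsistent $\mathcal E$, inequality (2) has a refutation with one node.*

(ii) *For large $N$ and every formulation of $S_N$ of size $s$, there is an inconsistent $\mathcal E$ such that the order $t$ of every LP refutation of (2) satisfies $(t+1)\log s>\lfloor N^{1/9}\rfloor$.*

Theorem 1(i) would be false if size counted only rows and columns. Assign a different prime $p_G$ to each non-Hamiltonian graph $G$, and let $w_e$ be the product of the $p_G$ with $e\in G$. Along any Hamiltonian cycle, the numbers $w_e$ have greatest common divisor 1. Hence, for large $L$, we may add integer variables $u_e$ and the constraints

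$$\sum_e w_eu_e=1,\qquad -Lx_e\le u_e\le Lx_e$$

to any formulation. Once $x_e=0$ for all $e\notin G$, the equation has no solution modulo $p_G$, and the root is pruned.

## 3. Constructing locally consistent systems

A *system* $\varphi$ is a list of at most $128n$ constraints on $z\in\{0,1\}^n$, each involving at most six coordinates. A *subcube of codimension $j$* is obtained by fixing $j$ coordinates. For functions $w,f$ on a finite set and a subset $\sigma$, we write $w(\sigma):=\sum_{z\in\sigma}w(z)$ and $\langle w,f\rangle:=\sum_zw(z)f(z)$. The indicator function of $\sigma$ is $1_\sigma$.

**Definition.** A system is *$D$-consistent* if there is a function $\rho:\{0,1\}^n\to\mathbb R$ of total weight 1 such that, for each subcube $\sigma$ of codimension at most $D$,

- $\rho(\sigma)\ge0$, and
- $\rho(\sigma)=0$ if some constraint is violated by all points of $\sigma$.

It is *integrally $D$-consistent* if $\rho$ can be chosen with a further property. For each such $\sigma$ with $\rho(\sigma)>0$, there is a $\zeta:\{0,1\}^n\to\mathbb Z$ such that $\zeta(\sigma)=1$, and $\zeta(\tau)=0$ for all subcubes $\tau$ of codimension at most $D$ with $\rho(\tau)=0$.

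The real weights in the next lemma follow the construction of [3]. For related results with integer weights, see [8].

**Lemma 1.** *There is a $\delta>0$ such that the following exist, with $D\ge\delta n$:*

(i) *for every large even $n$, an unsatisfiable, integrally $D$-consistent system;*

(ii) *for every large $n$, an unsatisfiable $D$-consistent system of distinct equations $z_i+z_j+z_k\equiv b\pmod2$.*

**Proof.** Choose $128m$ triples from $[m]:=\{1,\dots,m\}$ independently and uniformly. For $j\ge3$ and $h:=\lfloor4j/7\rfloor+1$, the probability that some $j$ points contain $h$ of the triples is at most

$$\binom mj\binom{128m}{h}(j/m)^{3h}\le\big(224e^2(j/m)^{1/7}\big)^j .$$

So, for a small constant $\gamma>0$, we can fix the triples so that each set $J$ with $|J|\le\gamma m$ contains at most $4|J|/7$ of them. In particular, they are distinct. All sets of points below have size at most $\gamma m$.

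Let $\kappa(J)$ be $|J|$ minus $3/2$ times the number of triples in $J$, so that $|J|/7\le\kappa(J)\le|J|$. Call $J$ *closed* if $\kappa(J')>\kappa(J)$ for all $J'\supsetneq J$. The empty set is closed. Each $I$ lies in a closed set of size at most $7|I|$, namely a maximal minimizer of $\kappa$ among the supersets of $I$.

Now give each point $v$ a letter $z_v$ from an alphabet $\Sigma$. Suppose that $\beta:\Sigma\to\mathbb R$ has total weight 1, and that each triple $C$ has a function $w_C$ of its three letters such that

$$\sum_{z_v\in\Sigma}\beta(z_v)\,w_C(z)=1\quad\text{for each }v\in C,\tag{3}$$

whatever the other two letters are. Define a function on $\Sigma^J$ by

$$\mu_J(z):=\prod_{v\in J}\beta(z_v)\prod_{C\subseteq J}w_C(z).$$

We claim that, if $J$ is closed and $J\subseteq J'$, then $\mu_J$ is the marginal of $\mu_{J'}$. Let $\Gamma$ be any nonempty set of triples contained in $J'$ but not in $J$. As $J$ is closed, these triples cover more than $3|\Gamma|/2$ points outside $J$. One of those points therefore lies in just one triple of $\Gamma$. Summing over its letter removes the factor of that triple, by (3). Starting with all such triples and repeating this step proves the claim.

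Consequently, if $J_1,J_2$ are closed and have size at most $\gamma m/2$, then $\mu_{J_1}$ and $\mu_{J_2}$ have the same marginal on $J_1\cap J_2$. Put $D:=\lfloor\gamma m/112\rfloor$ and write the letters in binary. Give each monomial of degree at most $D$ the moment that it has under $\mu_J$, for any such closed $J$ containing the points involved. Give all other multilinear monomials moment 0. Möbius inversion yields a function $\rho$ with these moments, which is integral if the moments are. It has total weight 1. Moreover, $\rho(\sigma)=\mu_J(\sigma)$ whenever $\sigma$ has codimension at most $D$ and $J$ is such a closed set containing the points involved in $\sigma$.

For (ii), take $\Sigma=\{0,1\}$, $n=m$ and one equation for each triple. There are more equations than variables, so some choice of right-hand sides is inconsistent. Let $\beta\equiv1/2$, and let $w_C$ be 2 on the solutions of its equation and 0 elsewhere. Then (3) holds, and $\rho$ is as required.

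For (i), take $\Sigma=\{0,1\}^2$ and $n=2m$. Each triple forbids one of its 64 assignments. If these are chosen at random, the expected number of solutions is $4^m(63/64)^{128m}<1$, so some choice is unsatisfiable. Put

$$w_C(z):=1-\prod_{v\in C}\psi_{C,v}(z_v),$$

where $\psi_{C,v}$ equals 1 at the letter that the forbidden assignment gives to $v$, and $\langle\beta,\psi_{C,v}\rangle=0$. Then (3) holds and $w_C$ vanishes on the forbidden assignment. To define $\rho$, take $\beta\equiv1/4$ and let $\psi_{C,v}$ equal $-1/3$ at the other letters. Now $\mu_J$ is positive on the assignments that satisfy all constraints inside $J$, and zero on the others. This proves $D$-consistency.

There is also an integral choice. Let $\beta'$ take the values $1,1,-1,0$. If the forbidden letter is $\ell$, choose $\ell'\ne\ell$ with $\beta'(\ell')=\pm1$. Let $\psi'_{C,v}$ be 1 at $\ell$, $-\beta'(\ell)\beta'(\ell')$ at $\ell'$, and 0 elsewhere. Call the resulting factors $w'_C$.

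Given $\sigma$ with $\rho(\sigma)>0$, take a closed set $J_0$ of size at most $7D$ containing its points. Take an assignment $z^0$ to $J_0$ that agrees with $\sigma$ and has $\mu_{J_0}(z^0)>0$. For $J\supseteq J_0$, put

$$\mu'_J(z):=1[z_{J_0}=z^0]\prod_{v\in J\setminus J_0}\beta'(z_v)\prod_{C\subseteq J,\ C\not\subseteq J_0}w'_C(z).$$

The argument about marginals applies unchanged to closed sets containing $J_0$. Any $D$ further points lie in such a set of size at most $56D\le\gamma m/2$. We thus obtain an integral $\zeta$ with $\zeta(\sigma)=\mu'_{J_0}(\sigma)=1$. Finally, $\mu'_J$ vanishes wherever $\mu_J$ does, so $\rho(\tau)=0$ implies $\zeta(\tau)=0$. □

## 4. Hiding a system from a formulation

A formulation can be tailored to any one system. We therefore hide the system among many variables.

Let $g:=n^8$ and $\Omega:=\{0,1\}^{n\times g}$. We call $y\in\Omega$ a *table* and $a\in[g]^n$ a *pointer*, and put $y_a:=(y_{1,a_1},\dots,y_{n,a_n})$. Imposing $\varphi$ on $y_a$ gives a list $\varphi_a$ of constraints on tables. The aim of this section is the following result.

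**Proposition 1.** *Fix $\delta,K>0$, and let $n$ be large. Let $\varphi$ be $D$-consistent, with $D\ge\delta n$. Let $\mathcal F$ be a family of at most $2^{Kn}$ nonnegative functions on $\Omega$, including the constant 1, whose values are rationals of encoding length at most $2^{Kn}$. Then there are a pointer $a$ and a function $R:\Omega\to\mathbb R$ with the following properties.*

(a) *$R(\Omega)>0$, and $\langle R,f\rangle\ge0$ for all $f\in\mathcal F$.*

(b) *If $f\in\mathcal F$ and some constraint of $\varphi_a$ is violated throughout the support of $f$, then $\langle R,f\rangle=0$.*

(c) *Suppose that $\varphi$ is integrally $D$-consistent, $1_Y\in\mathcal F$ and $R(Y)>0$. Then there is a $Z:\Omega\to\mathbb Z$, vanishing outside $Y$, such that $Z(\Omega)=1$ and $\langle Z,f\rangle=0$ for all $f\in\mathcal F$ with $\langle R,f\rangle=0$.*

In geometric terms, $\mathcal F$ will consist of slacks. The weights $R$ will give a point of a relaxation, and the weights $Z$ will give a mixed-integer point in the affine hull of its smallest face.

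The *fibre* over $z$ is $\{y:y_a=z\}$, and $f_a(z)$ denotes the average of $f$ on it. If the subcube $\sigma$ fixes the coordinates in $I$, the union of the fibres over $\sigma$ is a cube $\Omega(a,\sigma)$, which depends on $a$ only through $a_I$. Put $\chi_J(z):=(-1)^{\sum_{i\in J}z_i}$.

**Definition.** A function is *flat* on $\sigma$ if it equals $c\,(1+\sum_Je_J\chi_J)$ there, where $J$ runs over the nonempty subsets of $[n]\setminus I$, $c>0$ and $\sum_J|e_J|\le1/2$. Its mean on $\sigma$ is then $c$, and its minimum is at least $c/2$.

**Definition.** A nonempty set $\mathcal B$ of pointers is *spread over $\sigma$* if its members agree on $I$ and, for each $J\subseteq[n]\setminus I$, no value of $a_J$ is taken by more than a fraction $n^{-6|J|}$ of them.

The next two lemmas adapt the density arguments of [15,16].

**Lemma 2.** *Let $n\ge16$ and let $\mathcal B$ be spread over $\sigma$. Suppose that, on the common cube $\Omega(a,\sigma)$ of its members, $f$ has mean $c>0$ and satisfies $0\le f\le2^{n^2}c$. Then $f_a$ is flat on $\sigma$ for at least half of the $a\in\mathcal B$.*

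**Proof.** Let $h:=f/c$ on this cube, with Fourier coefficients $\hat h(T)$. The hypercontractive inequality [22, Chapter 9] states that

$$\sum_T\alpha^{|T|}\hat h(T)^2\le\big(\mathbb E|h|^{1+\alpha}\big)^{2/(1+\alpha)}\qquad(0\le\alpha\le1).$$

For $\alpha=n^{-2}$ we have $\mathbb Eh^{1+\alpha}\le2\,\mathbb Eh=2$, so the right-hand side is at most 4. The coefficient $e_J$ of $f_a$ is $\hat h(\{(i,a_i):i\in J\})$. For a uniformly random $a\in\mathcal B$, it follows that $\mathbb Ee_J^2\le n^{-6|J|}\cdot4n^{2|J|}$. Hence

$$\mathbb E\sum_{J\ne\emptyset}|e_J|\le2\big((1+n^{-2})^n-1\big)\le4/n\le1/4,$$

and Markov's inequality completes the proof. □

A relation "$a$ fails on $\sigma$" is *hereditary* if, whenever $a$ fails on $\sigma$ and $\sigma$ is partitioned into subcubes, $a$ fails on one of the parts.

**Lemma 3.** *Consider a hereditary relation and an integer $k\ge0$. Suppose that, for each $\sigma$ of codimension at most $k$, every set of at least $g^{n-k}$ pointers that is spread over $\sigma$ has a member that does not fail on $\sigma$. Then the fraction of pointers failing on any given subcube of codimension $j$ is less than $n^{j-k}$.*

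**Proof.** For a subcube $\sigma$ fixing $I$, and $\alpha\in[g]^I$, let $\mathcal B(\sigma,\alpha)$ be the set of pointers with $a_I=\alpha$ that fail on $\sigma$. Choose $(\sigma,\alpha)$ to maximize $\Phi:=n^{7|I|}|\mathcal B(\sigma,\alpha)|$, and write $\mathcal B:=\mathcal B(\sigma,\alpha)$.

Suppose that $\Phi\ge n^{-k}g^n$. Since $|\mathcal B|\le g^{n-|I|}$, we get $|I|\le k$, and then $|\mathcal B|\ge g^{n-k}$. For $J\subseteq[n]\setminus I$, each member of $\mathcal B$ fails on one of the $2^{|J|}$ subcubes of $\sigma$ obtained by fixing $J$. By maximality, at most $2^{|J|}n^{-7|J|}|\mathcal B|$ members share a value of $a_J$. So $\mathcal B$ is spread over $\sigma$, contrary to the hypothesis.

Thus $\Phi<n^{-k}g^n$. On a subcube of codimension $j$, at most $g^jn^{-7j}\Phi<n^{j-k}g^n$ pointers fail. □

We also need a form of the order-shattering theorem of [2]. For $U,T\subseteq[m]$, write $U\prec T$ if the least element of their symmetric difference is in $T$. This is a total order in which proper subsets of $T$ precede $T$. Put $y^T:=\prod_{i\in T}y_i$.

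**Lemma 4.** *For each $E\subseteq\{0,1\}^m$, there is a family $\mathcal D$ of $|E|$ subsets of $[m]$, closed under taking subsets, with the following property. Each $T\in\mathcal D$ has a function $e_T:E\to\{0,\pm1\}$, with at most $2^{|T|}$ nonzero values, such that $\langle e_T,y^T\rangle=1$ and $\langle e_T,y^U\rangle=0$ for all $U\prec T$.*

**Proof.** The case $m=0$ is immediate. Otherwise split $E$ according to its last coordinate, and obtain $\mathcal D_0,\mathcal D_1$ and functions $e^0_T,e^1_T$ by induction. Put

$$\mathcal D:=\mathcal D_0\cup\mathcal D_1\cup\{T\cup\{m\}:T\in\mathcal D_0\cap\mathcal D_1\}.$$

This family has the right size and is closed under taking subsets. For $T\in\mathcal D_i$, use $e^i_T$, noting that $U\prec T$ implies $U\setminus\{m\}\prec T$. For $T\cup\{m\}$, use $e^1_T-e^0_T$, noting that $U\prec T\cup\{m\}$ implies $U=T$ or $U\setminus\{m\}\prec T$. □

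**Proof of Proposition 1.** Implied constants depend only on $\delta$ and $K$. Put $d:=\lfloor D/2\rfloor$. We repeatedly use the fact that any fixed positive power of $n^d$ outgrows $2^{O(n)}$.

Each $f\in\mathcal F$ is a positive combination of $2^{O(n)}$ functions $2^{-j}f\cdot1[2^j\le f<2^{j+1}]$. It suffices to prove the proposition for these functions, and indicator functions are unchanged by the replacement. So assume that all values lie in $\{0\}\cup[1,2]$.

Let $k$ be the least integer with $n^k\ge4|\mathcal F|$. Then $k=O(n/\log n)$, $g^k=2^{O(n)}$ and $d+\max\{k,6\}\le D$.

*Step 1: deleting small pieces.* There are at most $3^ng^k$ cubes $\Omega(a,\sigma)$ with $\sigma$ of codimension at most $k$. Put

$$\eta:=\big(2^{n+1}3^ng^k|\mathcal F|\big)^{-1}=2^{-O(n)}.$$

Start with $\Omega':=\Omega$. Whenever the intersection of $\Omega'$, one of these cubes and the support of some $f\in\mathcal F$ is nonempty but has fewer than $\eta|\Omega|$ elements, delete it from $\Omega'$. Each pair of a cube and a function is used at most once, so at most $2^{-n-1}|\Omega|$ tables are deleted. In particular, the final $\Omega'$ meets every fibre of every pointer.

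From now on, replace each $f$ by $f1_{\Omega'}$, and each set $Y$ in (c) by $Y\cap\Omega'$. This is harmless, since $R$ and $Z$ will vanish outside $\Omega'$. On each of the above cubes, each $f$ is now zero or has mean at least $\eta$.

*Step 2: flat partitions.* Fix $f$. Say that $a$ fails on $\sigma$ if $\sigma$ cannot be partitioned into subcubes of codimension at most $k$, on each of which $f_a$ is zero or flat. This relation is hereditary. Step 1 and Lemma 2 verify the hypothesis of Lemma 3, so the fraction of pointers failing on $\{0,1\}^n$ is less than $n^{-k}$. Hence at least three quarters of all pointers have the following property.

**(P1)** For every $f\in\mathcal F$, the cube $\{0,1\}^n$ has a partition into subcubes of codimension at most $k$, on each of which $f_a$ is zero or is flat with mean at least $\eta$.

We call the subcubes of the second kind the *pieces* of $f$.

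*Step 3: making the degree small.* Let $\mathcal G$ consist of the products $f\cdot y^T$, where $f\in\mathcal F$ and $T$ is a set of at most $n-d$ table positions in distinct rows. Then

$$|\mathcal G|\le2^{O(n)}g^{n-d}.\tag{4}$$

Put $\chi^a(y):=\chi_{[n]}(y_a)$. Call $w:\Omega\to\mathbb R$ *smooth for $a$* if $\chi^aw$ is orthogonal to $\mathcal G$. In that case,

$$(wf)_a\text{ has degree less than }d\quad\text{for every }f\in\mathcal F.\tag{5}$$

Indeed, for $|J|\ge d$, its Fourier coefficient at $J$ is the mean of $\chi^aw\cdot f\chi_{[n]\setminus J}(y_a)$, and the second factor lies in the span of $\mathcal G$.

Let $\Pi$ be the orthogonal projection onto that span. Use the norm $\|h\|^2:=\mathbb Eh^2$. The $g^n$ functions $\chi^a$ are orthonormal, so $\sum_a\|\Pi\chi^a\|^2\le|\mathcal G|$. The function $1-\chi^a\,\Pi\chi^a$ is smooth for $a$. By (4) and Markov's inequality, all but a fraction $o(1)$ of the pointers therefore satisfy:

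**(P2)** There is a function $w$, smooth for $a$, with $\|w-1\|\le g^{-d/4}$.

*Step 4: integer weights.* We show that all but a fraction $o(1)$ of the pointers also satisfy:

**(P3)** Let $1_Y\in\mathcal F$, and let $\sigma$ have codimension at most $k$. Suppose that $Y$ has density at least $\eta/2$ in every fibre over $\sigma$. Then there is an integral function, smooth for $a$ and vanishing outside $Y$, whose sum on the fibre over each $z\in\{0,1\}^n$ is $1_\sigma(z)$.

We first deal with denominators. Let $Q(y)$ be the product of the denominators of the values $f(y)$, $f\in\mathcal F$. Let $B=2^{O(n)}$ be a positive integer bounding every $\log Q(y)$. The *frequency* of a prime is the fraction of tables $y$ for which it divides $Q(y)$. The frequencies sum to at most $B$.

Put $\eta':=2^{-n-3}\eta$. At most $B/\eta'$ primes have frequency above $\eta'$. The product $Q_0$ of their $B$th powers has encoding length $2^{O(n)}$. Call the other primes of positive frequency *rare*. Divide them greedily into at most $B/\eta'+1$ classes, each of total frequency at most $2\eta'$. If there are no rare primes, use one empty class.

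Fix $Y$ and a class $\mathcal C$. Let $Y_{\mathcal C}$ be the set of $y\in Y$ for which no prime of $\mathcal C$ divides $Q(y)$. Passing from $Y$ to $Y_{\mathcal C}$ lowers the density in any fibre by at most $2^{n+1}\eta'=\eta/4$. Call a positive integer *admissible* if all its prime factors are rare and outside $\mathcal C$. Say that $a$ fails on a subcube $\sigma$ if both of the following hold:

- $Y_{\mathcal C}$ has density at least $\eta/4$ in every fibre over $\sigma$;
- there is no integral function, smooth for $a$ and vanishing outside $Y_{\mathcal C}$, whose fibre sums are $q1_\sigma$ for an admissible $q$.

This relation is hereditary, because functions for the parts of a partition can be scaled to a common admissible $q$ and added.

We verify the hypothesis of Lemma 3 with $k':=\lfloor d/2\rfloor$ in place of $k$. Suppose that $\mathcal B$ is spread over $\sigma$, that $|\mathcal B|\ge g^{n-k'}$, and that all its members fail on $\sigma$. Let $I$ be the set of coordinates fixed by $\sigma$. Apply Lemma 4 to the part of $Y_{\mathcal C}$ in the common cube $\Omega(a,\sigma)$. The incidence vectors of the resulting family $\mathcal D$ form a subset of that cube of density at least $\eta/4$.

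Apply Lemma 2 to the indicator of this subset. For at least half of the $a\in\mathcal B$, the subset meets every fibre over $\sigma$, including the one whose free coordinates are all 1. Since $\mathcal D$ is closed under taking subsets, these pointers satisfy

$$T_a:=\{(i,a_i):i\notin I\}\in\mathcal D.$$

Let $\mathcal B'$ be the set of these pointers. Their sets $T_a$ are distinct.

For $a\in\mathcal B'$, multiply the numbers $Q(y)$ over the at most $2^n$ tables in the support of $e_{T_a}$, and let $q_a$ be the part of this product made up of rare primes. Then $q_a$ is admissible. For each $h\in\mathcal G$, the number $Q_0q_a\langle e_{T_a},h\rangle$ is an integer of encoding length $2^{O(n)}$. Associate with each subset $\mathcal A\subseteq\mathcal B'$ the integer vector

$$\Big(\sum_{a\in\mathcal A}Q_0\,q_a\langle e_{T_a},h\rangle\Big)_{h\in\mathcal G}.$$

By (4), this vector can be written with $2^{O(n)}g^{n-d}$ bits. That is fewer than $|\mathcal B'|$, since $|\mathcal B'|\ge g^{n-k'}/2$. So two different subsets give the same vector. Subtracting, we obtain coefficients $\epsilon_a\in\{0,\pm1\}$, not all zero, such that

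$$e:=\sum_{a\in\mathcal B'}\epsilon_aq_ae_{T_a}$$

is orthogonal to $\mathcal G$.

Among the pointers with $\epsilon_a\ne0$, take the one whose $T_a$ comes first under $\prec$. Lemma 4 gives $\langle e,y^{T_a}\rangle=\epsilon_aq_a$, and $\langle e,y^U\rangle=0$ for all $U\subsetneq T_a$. Expanding the indicator of a fibre into monomials shows that the sum of $e$ on the fibre over $z\in\sigma$ is

$$\epsilon_aq_a(-1)^{|\{i\notin I\,:\,z_i=0\}|}.$$

On the other fibres, $e$ vanishes. Hence one of the functions $\pm\chi^ae$ has fibre sums $q_a1_\sigma$. It is integral and smooth for $a$, and it vanishes outside $Y_{\mathcal C}$. This contradicts the failure of $a$.

Lemma 3 now shows that the fraction of pointers failing on a given subcube of codimension at most $k$ is below $n^{k-k'}=2^{-\Omega(n\log n)}$. There are only $2^{O(n)}$ choices of $Y$, $\mathcal C$ and the subcube, so almost all pointers fail for none of them.

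Take such a pointer, and $Y,\sigma$ as in (P3). Each class $\mathcal C$ supplies a function with fibre sums $q_{\mathcal C}1_\sigma$. The numbers $q_{\mathcal C}$ have greatest common divisor 1: a common prime factor would be rare, and could not divide the number belonging to its own class. An integer combination of these functions therefore proves (P3).

*Step 5: defining $R$.* Fix a pointer $a$ satisfying (P1)–(P3), with $w$ as in (P2). Put

$$R(y):=2^n|\Omega|^{-1}\,1_{\Omega'}(y)\,w(y)\,\rho(y_a).$$

For $f\in\mathcal F$, let $p:=(wf)_a$. This function vanishes outside the pieces of $f$, so

$$\langle R,f\rangle=\sum_{\sigma}\langle\rho,1_\sigma p\rangle,$$

where $\sigma$ runs over those pieces.

On a piece $\sigma$, expand $p=\sum_Jp_J\chi_J$ in the free coordinates. By (5), only sets with $|J|<d$ occur. For these, $|\langle\rho,1_\sigma\chi_J\rangle|\le\rho(\sigma)$, since fixing $J$ splits $\sigma$ into subcubes of nonnegative weight. By (P2), $|p-f_a|\le2^{n+1}g^{-d/4}$ everywhere. Flatness of $f_a$ now gives

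$$p_\emptyset-\sum_{J\ne\emptyset}|p_J|\ \ge\ \eta/2-2^{2n+1}g^{-d/4}\ >\ 0.$$

So $\langle\rho,1_\sigma p\rangle$ is positive if $\rho(\sigma)>0$, and zero if $\rho(\sigma)=0$. We conclude that

$$\langle R,f\rangle\ge0,\ \text{ with equality if and only if }\rho(\sigma)=0\text{ for every piece }\sigma\text{ of }f.\tag{6}$$

As $\Omega'$ meets every fibre, the pieces of $1_{\Omega'}$ cover $\{0,1\}^n$. One of them has positive weight, and (a) follows.

For the remaining parts, note the following. If $\tau$ has codimension at most $D-d$ and $\rho(\tau)=0$, then each subcube of $\tau$ of codimension at most $D$ also has weight zero. For any $p$ of degree less than $d$, the function $1_\tau p$ is a linear combination of indicators of such subcubes. Hence

$$\langle\rho,1_\tau p\rangle=0\quad\text{and}\quad\langle\zeta,1_\tau p\rangle=0,\tag{7}$$

where $\zeta$ is any function supplied by integral consistency.

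In (b), the function $(wf)_a$ is supported on the disjoint subcubes, of codimension at most six, given by the violating assignments of one constraint. So (b) follows from (5) and (7).

*Step 6: defining $Z$.* Let $Y$ be as in (c). By (6), $1_Y$ has a piece $\sigma$ with $\rho(\sigma)>0$. By flatness, $Y$ has density at least $\eta/2$ in every fibre over $\sigma$. Take the function $w'$ given by (P3), and the function $\zeta$ belonging to $\sigma$, and put

$$Z(y):=w'(y)\,\zeta(y_a).$$

Then $Z$ is integral, it vanishes outside $Y$, and $Z(\Omega)=\zeta(\sigma)=1$.

Suppose that $\langle R,f\rangle=0$. By (6), all pieces $\tau$ of $f$ have $\rho(\tau)=0$. The fibre sums of $w'f$ form a function of degree less than $d$, by (5), which vanishes outside these pieces. So (7) gives $\langle Z,f\rangle=0$. □

## 5. Finding a leaf that cannot be pruned

Let $V_a(y)$ be the number of constraints of $\varphi_a$ that $y$ violates. Say that $S\subseteq\{0,1\}^q$ *encodes* $\varphi$ if there are points $\xi(y)\in S$ for $y\in\Omega$, and an inequality $c_a^Tx\le\theta_a$ for each pointer $a$, such that no point of $S$ satisfies the inequality and

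$$c_a^T\xi(y)=\theta_a+V_a(y)\quad\text{for all }y\in\Omega.\tag{8}$$

**Proposition 2.** *Fix $\delta>0$, and let $n$ be large. Let $S$ encode a $D$-consistent system $\varphi$ with $D\ge\delta n$. For every formulation of $S$ of size $s$, there is a pointer $a$ such that the order $t$ of every LP refutation of $c_a^Tx\le\theta_a$ satisfies $(t+1)\log s>n$. If $\varphi$ is integrally $D$-consistent, this holds for all refutations.*

**Proof.** Put $t_0:=\lfloor n/\log s\rfloor-1$. We must exclude refutations of order at most $t_0$. We may assume that $t_0\ge0$, so that $s\le2^n$.

A solvable rational mixed-integer system has a solution of polynomial encoding length [9, Section 4.8]. Hence each $\xi(y)$ extends to a mixed-integer solution $x(y)$ of $Ax\le b$ with encoding length $2^{O(n)}$.

A *branching inequality* is one side of a listed disjunction. A *cell* is the set of tables $y$ for which $x(y)$ satisfies some given collection of at most $t_0+1$ branching inequalities. There are at most $(2s+1)^{t_0+1}\le4^n$ cells. For an inequality $\iota$, let $s_\iota(y)$ be its slack at $x(y)$, and let $U_\iota$ be the set of tables where that slack is negative. Choose an integer $L$ of encoding length $2^{O(n)}$ that bounds $|s_\iota(y)|$ for all branching inequalities and tables. Let $\mathcal F$ contain the following nonnegative functions, for each cell $Y$:

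- $1_Y$;
- $1_Ys_\iota$, for each row $\iota$ of $Ax\le b$;
- $1_Y(s_\iota+L1_{U_\iota})$, for each branching inequality $\iota$;
- $1_Y$ times the indicator that $C$ is violated, for each of the at most $128ng^6$ constraints $C$ occurring in some $\varphi_a$.

Proposition 1 applies, with an absolute constant $K$, and gives $a$ and $R$.

Consider a tree of order at most $t_0$ for $c_a^Tx\le\theta_a$. We walk down from the root, recording some of the branching inequalities on the way. The recorded inequalities define a cell $Y$, initially $\Omega$. We maintain two conditions: $R(Y)>0$, and the number of recorded inequalities plus the order of the current node is at most $t_0$.

At an inner node, the disjunction splits $Y$ into two cells of nonnegative weight. If both weights are positive, move to a child of smaller order than the current node, and record its inequality. Otherwise, move to the child on the side of positive weight, and record nothing. Both conditions are preserved.

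Let $P$ be the leaf reached and $Y$ the final cell. For every branching inequality $\iota$ on the path, $Y\cap U_\iota$ is a cell, and

$$R(Y\cap U_\iota)=0.\tag{9}$$

This is clear if $\iota$ was recorded. Otherwise $R(Y'\cap U_\iota)=0$, where $Y'$ was the current cell when $\iota$ was met. The disjunctions recorded later split $Y'\cap U_\iota$ into cells of nonnegative weight, one of which is $Y\cap U_\iota$. This proves (9).

Now put

$$x^*:=\frac1{R(Y)}\sum_{y\in Y}R(y)\,x(y).$$

The slack of an inequality $\iota$ at $x^*$ is $\langle R,1_Ys_\iota\rangle/R(Y)$. It is nonnegative for the rows of $Ax\le b$ by (a), and for the inequalities on the path by (a) and (9). By (b) and (8), $c_a^Tx^*=\theta_a$. So $x^*\in P$, and the tree is not an LP refutation.

If $\varphi$ is integrally consistent, take $Z$ from (c) and put

$$\hat x:=\sum_{y\in Y}Z(y)\,x(y).$$

The coordinates of $\hat x$ that were declared integer are integral. Since $Z(Y)=1$, the slack of $\iota$ at $\hat x$ is $\langle Z,1_Ys_\iota\rangle$. By (c), a row of $Ax\le b$ that is tight at $x^*$ is tight at $\hat x$. The same holds for an inequality on the path, by applying (c) to $1_Y(s_\iota+L1_{U_\iota})$ and to $1_{Y\cap U_\iota}$. Finally, $c_a^T\hat x=\theta_a$ by (b), (c) and (8).

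Thus $\hat x$ lies in the affine hull of the smallest face of $P$ containing $x^*$. There is no TT cut at $x^*$, and the tree is not a refutation. □

**Proof of Theorem 1.** Let $\varphi$ be the system of Lemma 1(i), and let $\mathcal K$ be the set of constraints occurring in some $\varphi_a$. Its size is polynomial in $n$. By Proposition 2, it suffices to encode $\varphi$ on $N$ vertices whenever $N$ exceeds a fixed polynomial in $n$. We can then take $n$ to be the least even integer with $n\ge N^\varepsilon$, for a small enough $\varepsilon$.

For (i), we use the standard reduction from 3SAT to the Hamiltonian cycle problem (see, e.g., [13, Section 3.4]). From a 3-CNF formula it builds a graph of polynomial size, with a distinguished edge for each variable. An assignment satisfies the formula if and only if some Hamiltonian cycle uses precisely those distinguished edges that belong to its true variables. Subdividing an edge at a vertex of degree two raises the number of vertices to $N$.

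Apply this to a formula which, with the help of auxiliary variables, says that $v_C$ is true exactly when the table $y$ violates $C$, for all $C\in\mathcal K$. Let $\xi(y)$ be a Hamiltonian cycle belonging to $y$. Let $G_a$ be obtained by deleting the distinguished edges of the variables $v_C$ with $C$ in $\varphi_a$. Since $\varphi_a$ is unsatisfiable, $G_a$ is not Hamiltonian. The cycle $\xi(y)$ has exactly $V_a(y)$ edges outside $G_a$, which is (8) with $\theta_a=0$.

For (ii), give $H$ a vertex for each pair consisting of a constraint $C\in\mathcal K$ and a satisfying assignment to its six variables. Join two vertices if their assignments disagree, and add isolated vertices to reach $N$. Let $\xi(y)$ be the stable set of all pairs that agree with $y$. Let $W_a$ consist of the pairs whose constraint is in $\varphi_a$, and let $M$ be the number of constraints of $\varphi$. Then $\xi(y)$ has $M-V_a(y)$ vertices in $W_a$. The pairs in any stable set agree with a common table, so no stable set has $M$ vertices in $W_a$. Hence the inequalities $-\sum_{v\in W_a}x_v\le-M$ give an encoding. □

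**Proof of Theorem 2.** For (i), use binary variables $v_E$ and $y_i$, and integer variables $u_E$, with the constraint

$$y_i+y_j+y_k+v_E-2u_E=b$$

for each equation $E$. Inequality (2) forces $v_E=0$ for all $E\in\mathcal E$. An integer point in the affine hull of the root would therefore solve $\mathcal E$ modulo 2.

For (ii), let $n:=\lfloor N^{1/9}\rfloor$ and take $\varphi$ from Lemma 1(ii). Regard $ng=n^9$ of the $N$ variables as a table, and set the others to zero. Then $S_N$ encodes $\varphi$, with $\mathcal E=\varphi_a$ in (2), and Proposition 2 applies. □

We end with some further sources and the limits of the argument. The deletion in Step 1 is modelled on [14]. The dimension count in Step 3 is a constructive version of Razborov's rank method [26], as applied to hidden systems in [24,27]. Step 4 replaces dimension by a count of bits, which is how all moduli are treated together. The walk in Proposition 2 is the game of Pudlák and Impagliazzo [25].

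The proof needs all possible slacks to be listed before the instance is chosen. It therefore does not cover branching on unrestricted disjunctions, or TT cuts that are generated at a vertex and then kept in the relaxation.

## References

[1] K. Aardal, C.A.J. Hurkens, A.K. Lenstra, Solving a system of linear Diophantine equations with lower and upper bounds on the variables, Math. Oper. Res. 25 (2000) 427–442.

[2] R.P. Anstee, L. Rónyai, A. Sali, Shattering news, Graphs Combin. 18 (2002) 59–73.

[3] S. Benabbas, K. Georgiou, A. Magen, M. Tulsiani, SDP gaps from pairwise independence, Theory Comput. 8 (2012) 269–289.

[4] J. Brakensiek, V. Guruswami, M. Wrochna, S. Živný, The power of the combined basic LP and affine relaxation for promise CSPs, SIAM J. Comput. 49 (2020) 1232–1248.

[5] A. Caprara, M. Fischetti, A.N. Letchford, On the separation of maximally violated mod-k cuts, Math. Programming 87 (2000) 37–56.

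[6] A. Cevallos, S. Weltge, R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, in: Proceedings of SODA 2018; arXiv:1712.02176.

[7] S.O. Chan, J.R. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, J. ACM 63 (2016).

[8] S.O. Chan, H.T. Ng, How random CSPs fool hierarchies: II, in: Proceedings of STOC 2025.

[9] M. Conforti, G. Cornuéjols, G. Zambelli, Integer Programming, Springer, Cham, 2014.

[10] S. Dash, Exponential lower bounds on the lengths of some classes of branch-and-cut proofs, Math. Oper. Res. 30 (2005) 678–700.

[11] S.S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, Math. Programming 198 (2023) 539–559.

[12] F. Eisenbrand, On the membership problem for the elementary closure of a polyhedron, Combinatorica 19 (1999) 297–300.

[13] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015); arXiv:1111.0837.

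[14] A. Garg, M. Göös, P. Kamath, D. Sokolov, Monotone circuit lower bounds from resolution, in: Proceedings of STOC 2018.

[15] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016) 1835–1869.

[16] M. Göös, T. Pitassi, T. Watson, Query-to-communication lifting for BPP, in: Proceedings of FOCS 2017.

[17] P. Hrubeš, On ε-sensitive monotone computations, Comput. Complexity 29 (2020).

[18] R.G. Jeroslow, Trivial integer programs unsolvable by branch-and-bound, Math. Programming 6 (1974) 105–109.

[19] P.K. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in: Proceedings of STOC 2017.

[20] A.N. Letchford, Totally tight Chvátal–Gomory cuts, Oper. Res. Lett. 30 (2002) 71–73.

[21] M. Lichter, B. Pago, Limitations of affine integer relaxations for solving constraint satisfaction problems, arXiv:2407.09097, 2024.

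[22] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, New York, 2014.

[23] M. de Oliveira Oliveira, P. Pudlák, Representations of monotone Boolean functions by linear programs, ACM Trans. Comput. Theory 11 (2019).

[24] T. Pitassi, R. Robere, Lifting Nullstellensatz to monotone span programs over any field, in: Proceedings of STOC 2018.

[25] P. Pudlák, R. Impagliazzo, A lower bound for DLL algorithms for k-SAT, in: Proceedings of SODA 2000.

[26] A.A. Razborov, Applications of matrix methods to the theory of lower bounds in computational complexity, Combinatorica 10 (1990) 81–93.

[27] R. Robere, T. Pitassi, B. Rossman, S.A. Cook, Exponential lower bounds for monotone span programs, in: Proceedings of FOCS 2016.

[28] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[29] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578, 2026.
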